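# Optimal Robustness Certificates for Streaming Models with Long Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Sadasivan and Feizi certify sliding-window models against an adversary whose perturbations have average size $\epsilon$ over a data stream. With noise level $\sigma$ and window size $w$, their certificate is informative only for $\epsilon=O(\sigma/w)$. We determine how far it can be improved when the smoothing procedure is arbitrary but must preserve a given family of moving averages to within error $\sigma$. For all exponential moving averages, the largest certifiable budget is $\Theta(\sigma/\log\log w)$. For all averages with non-increasing weights, it is $\Theta(\sigma/\log w)$. In both cases we find the optimal certificate up to universal constants, for every budget, window size and input dimension. The upper bounds use Gaussian noise correlated across the window and one model evaluation per step. The lower bounds hold for all procedures, including non-Gaussian and input-dependent ones. If the adversary may re-attack past items, the optimal budget falls back to $\Theta(\sigma/w)$.

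## 1 Introduction

Many streaming models summarize their history at several time scales. A trading rule compares short and long moving averages, and a diagonal state-space layer with poles in $[0,1)$ computes a bank of exponential moving averages. Such models need long windows, so it matters how robustness guarantees scale with the window size.

Kumar, Sadasivan and Feizi (2023), henceforth KSF, gave the first certificate for the streaming setting. They add $\mathcal N(0,\sigma^2I)$ noise to each item. They show that perturbations of average size $\epsilon$ then change the average performance of any model by at most
$$w\cdot\operatorname{erf}\big(\epsilon/2\sqrt2\sigma\big)=O(w\epsilon/\sigma).$$
They prove the same bound whether an item is attacked once or again in every window. They read it as evidence that short windows are more robust, and leave its improvement open.

**Technical Challenges:** Any certificate can be improved by adding more noise, so a comparison must fix what the noise preserves. Even then, bounding the effect of each perturbed item and summing, as KSF do, is not optimal. One perturbation is felt at $\log w$ time scales, and an average budget can be concentrated in bursts at all of these scales. A lower bound, in turn, must defeat procedures that adapt to the input. We ask:

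> If smoothing must keep the moving averages of the window accurate, what is the best certificate that holds for every model?

**Our Contributions:** Put $a=\epsilon/\sigma$ and $n=\lceil\log(w+1)\rceil$, with logarithms in base 2, and let
$$\ell=\min\Big\{n,\ \log\Big(2+\frac1{a\log 2n}\Big)\Big\},\qquad \ell'=\min\Big\{n,\ \log\Big(2+\frac1{an}\Big)\Big\}.\tag{1}$$
We prove that the optimal bound on the performance drop is, up to universal constants, the minimum of 1 and the middle column below. The last column is the largest budget at which a fixed, sufficiently small drop can be certified.

| Preserved to within $\sigma$ | Optimal certificate | Largest budget |
|---|---|---|
| Every item | $aw$ | $\Theta(\sigma/w)$ |
| Oscillating exponential averages | $a\sqrt w$ | $\Theta(\sigma/\sqrt w)$ |
| Averages with non-increasing weights | $a\,n\,\ell'$ | $\Theta(\sigma/\log w)$ |
| Exponential moving averages | $a\,\ell\log(2n/\ell)$ | $\Theta(\sigma/\log\log w)$ |

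The last two rows are our main results. The first two are elementary and are included for comparison. The procedure of KSF meets all four accuracy requirements, but it is optimal only for the first. Our gain comes from noise that is large on individual old items and cancels in averages.

Two consequences follow. First, by taking $w$ equal to the stream length $t$, a model can read exponential averages of its *entire* history, at all decay rates, for a price of $\log\log t$. Second, the two threat models of KSF are far apart: under re-attacks every row becomes $aw$.

## 2 Related Work

Randomized smoothing was developed for static inputs by Lecuyer et al. (2019) and Cohen et al. (2019). Its extensions to reinforcement learning (Kumar et al., 2022; Wu et al., 2022) allow unbounded memory, but at a fixed per-step budget their guarantees degrade polynomially with the horizon. Certificates for time series, such as that of Liu et al. (2026), concern one input at a time. We know of no published improvement of the KSF bound in its threat model. Blum et al. (2020) prove lower bounds on the noise needed for static certificates, and Lemma 5.2(i) is a one-dimensional estimate of the kind they use.

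The closest techniques come from differential privacy. We borrow the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) and the design of Gaussian noise by factorization (Li et al., 2010). The reduction to input-independent noise follows an idea of Bhaskara et al. (2012). Bolot et al. (2013) and Henzinger et al. (2024) privately release decayed sums, and the former also treat all window sizes at once. These works hide a bounded change to *one* item from an observer of all outputs. Here *every* item may change, by amounts bounded only on average, and the quantity to control is the time average of the per-step total variation.

We control that quantity with weak-type inequalities: the maximal inequality of Hardy and Littlewood (1930) and the vector-valued Calderón–Zygmund method (Benedek et al., 1962). Jones et al. (1998) proved weak-type bounds for oscillations of ergodic averages, and their work motivates Theorem 4.4. Our lower bounds use the Hilbert transform, as in the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

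## 3 Preliminaries and Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Streaming Setting:** A stream is a sequence $x_1,\dots,x_t\in\mathbb R^d$, padded with zeros. The window at time $i$ is $W_i=(x_i,\dots,x_{i-w+1})$, indexed by the age $r=0,\dots,w-1$. As in KSF, the model and the ground truth are absorbed into arbitrary measurable performance functions $f_i$ from windows to $[0,1]$.

A *filter* is a vector $h\in\mathbb R^w$, extended by zero to $\mathbb Z$. It acts by $h\cdot W_i=\sum_rh(r)x_{i-r}=(h*x)(i)$. Let $\mathbf 1_r$ be the filter that reads age $r$. Let $p_\gamma(r)=\gamma^r/\sum_{j<w}\gamma^j$, with $0^0=1$. The four families in the table are:

- $\mathcal H_{\rm item}=\{\mathbf 1_r:0\le r<w\}$;
- $\mathcal H_{\rm osc}=\{r\mapsto p_\gamma(r)\cos(\theta r+\theta'):\gamma\in[0,1],\ \theta,\theta'\in\mathbb R\}$;
- $\mathcal H_{\rm mono}$, the non-negative, non-increasing filters with sum 1;
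- $\mathcal H_{\exp}=\{p_\gamma:\gamma\in[0,1]\}$.

Each family contains $\mathbf 1_0$ and spans $\mathbb R^w$.

**Threat Model:** Until Section 6, the adversary attacks each item once. It replaces $x_i$ by $x_i'=x_i+\delta_i$, subject to
$$\|\delta\|_1:=\sum_{i=1}^t\|\delta_i\|_2\le\epsilon t .$$
We write $W_i'$ for the perturbed windows.

**Robustness Procedure:** A procedure $\mathcal S$ consists of arbitrary Markov kernels $\mathcal S_i$, each mapping a window $W$ to a random window $\tilde W$. The model is evaluated once on $\tilde W$. We call $\mathcal S$ *$\sigma$-faithful* for $\mathcal H$ if
$$\mathbb E\,\|h\cdot\tilde W-h\cdot W\|_2^2\le d\sigma^2\qquad\text{for all } i,\ W\text{ and }h\in\mathcal H .$$
All our filters satisfy $\|h\|_2\le1$, so the Gaussian procedure of KSF is $\sigma$-faithful for all four families.

Let $\tilde Z$ and $\tilde Z'$ be the expected average performance on the clean and perturbed streams. The best bound on $|\tilde Z-\tilde Z'|$ that is valid for all $f_i$ is
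$$\Delta(\mathcal S)=\sup_{t,x,\delta}\ \frac1t\sum_{i=1}^t\mathsf{TV}\big(\mathcal S_i(W_i),\mathcal S_i(W_i')\big).$$
The *optimal certificate* $\Delta^*_{\mathcal H}$ is the infimum of $\Delta(\mathcal S)$ over $\sigma$-faithful procedures.

## 4 Robustness Certificate

We describe the noise through a linear map $T$ from $\mathbb R^w$ to a Hilbert space. On windows of vectors, $T$ acts on each of the $d$ coordinates, and squared norms add. Write $T\delta(i)$ for $T$ applied to the window of $\delta$ at time $i$. We say that $T$ has *weak bound* $B$ if
$$\#\{i\in\mathbb Z:\|T\delta(i)\|>\lambda\}\le B\|\delta\|_1/\lambda$$
for all $\lambda>0$ and all finitely supported $\delta:\mathbb Z\to\mathbb R^d$.

Total variation never exceeds 1, so it is enough to control how often $T\delta$ is large. The first lemma makes this precise. Let $\Psi(z)=z\log(2+1/z)$, with $\Psi(0)=0$.

**Lemma 4.1.** *Let $\mathcal H$ span $\mathbb R^w$, and let $T=(T_0,T_1)$ satisfy $|h\cdot z|\le A\|Tz\|$ for all $h\in\mathcal H$ and $z\in\mathbb R^w$. Suppose that $\sum_r\|T_0\mathbf 1_r\|\le B_0$ and that $T_1$ has weak bound $B_1$. Then some additive Gaussian procedure is $\sigma$-faithful for $\mathcal H$ and satisfies*
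$$\Delta(\mathcal S)\lesssim aAB_0+\Psi(aAB_1).$$

*Proof.* Since $\mathcal H$ spans $\mathbb R^w$, the matrix $Q=T^*T$ is invertible. Add an independent $\mathcal N(0,(\sigma/A)^2Q^{-1})$ vector to each of the $d$ coordinates of the window. This is faithful because
$$h^\top Q^{-1}h=\sup_{z\ne0}\frac{(h\cdot z)^2}{\|Tz\|^2}\le A^2 .$$
The total variation between Gaussians with equal covariance is at most their Mahalanobis distance. At step $i$ it is therefore at most
$$\tfrac A\sigma\|T_0\delta(i)\|+\min\big\{1,\tfrac A\sigma\|T_1\delta(i)\|\big\}.$$
By the triangle inequality, the first term averages to at most $aAB_0$. By the weak bound, the second averages to at most
$$\int_0^1\min\{1,aAB_1/y\}\,dy\lesssim\Psi(aAB_1).\qquad\square$$

These estimates hold for each $\delta$ separately. If the noise is redrawn at every step, they therefore also cover an adversary who observes all earlier noise and outputs.

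For non-increasing weights, we use dyadic block sums discounted by age.

**Theorem 4.2.** $\Delta^*_{\rm mono}\lesssim a\,n\,\ell'$.

*Proof.* Give $Tz$ one entry for each pair $k\ge0$, $q\ge1$ with $q2^k\le w$:
$$(Tz)_{k,q}=\frac1{q2^k}\sum_{(q-1)2^k\le r<q2^k}z_r .$$
Only values $k<n$ occur. For $R\le w$, the interval $[0,R)$ is a disjoint union of at most $n$ of these blocks, each with $q2^k\le R$. Hence $|\frac1R\sum_{r<R}z_r|\le\sqrt n\,\|Tz\|$. Every filter in $\mathcal H_{\rm mono}$ is a convex combination of such flat averages, so we may take $A=\sqrt n$.

We have $\sum_r\|T\mathbf 1_r\|\le\sum_{r<w}\sqrt n/(r+1)\le n^{3/2}$. Lemma 4.1 with $T_0=T$ gives $\Delta^*_{\rm mono}\lesssim an^2$.

Next we prove a weak bound. Define
$$F_k(j)=2^{-k}\sum_{0\le r<2^k}\|\delta_{j-r}\|,\qquad \delta^*(i)=\sup_{R\ge1}\frac1R\sum_{0\le r<R}\|\delta_{i-r}\|.$$
The one-sided Hardy–Littlewood inequality states that $\#\{i:\delta^*(i)>y\}\le\|\delta\|_1/y$. The $(k,q)$ entry of $T\delta(i)$ has norm at most $F_k(i-(q-1)2^k)/q$, and this quantity is at most $\delta^*(i)$. Therefore
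$$\sum_{i:\,\delta^*(i)\le y}\|T\delta(i)\|^2\le\sum_{k<n}\sum_jF_k(j)^2\sum_{q\ge F_k(j)/y}\frac1{q^{2}}\le\sum_{k<n}\sum_j2yF_k(j)=2ny\|\delta\|_1 .$$
Take $y=\lambda/\sqrt n$. Markov's inequality then shows that $T$ has weak bound $3\sqrt n$. Lemma 4.1 with $T_1=T$ gives $\Delta^*_{\rm mono}\lesssim\Psi(an)$. The smaller of our two bounds is $an\ell'$. $\square$

Exponential averages vary smoothly with the logarithm of their time scale. We can therefore build the tree over the $n$ time scales instead of the $w$ ages. The weak bound now depends on cancellation between scales, which the next lemma captures. It is a standard Calderón–Zygmund estimate, and Appendix A gives the proof.

**Lemma 4.3.** *Let $s_0,\dots,s_{n-1}>0$ satisfy $s_{k+1}\ge\sqrt2s_k$. Let $\kappa_0,\dots,\kappa_{n-1}$ be sequences supported on $[0,w)$, with values in one Hilbert space, such that*
$$\sum_r\kappa_k(r)=0,\qquad\sum_r\Big(1+\frac r{s_k}\Big)\|\kappa_k(r)\|\le B,\qquad\sum_{r\in\mathbb Z}\|\kappa_k(r)-\kappa_k(r-1)\|\le\frac B{s_k}.$$
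*Then the map $z\mapsto\sum_r\sum_k\kappa_k(r)z_r$ has weak bound $O(B)$.*

**Theorem 4.4.** $\Delta^*_{\exp}\lesssim a\,\ell\log(2n/\ell)$.

*Proof.* **Time scales.** Let $\beta=(w+1)^{1/n}\in[\sqrt2,2]$. For $v\in[0,n]$ put
$$s(v)=\frac{w}{w+1}\beta^v,\qquad\gamma(v)=1+\frac1w-\frac1{s(v)},\qquad g_v=\frac{d}{dv}p_{\gamma(v)} .$$
As $v$ runs from 0 to $n$, $\gamma(v)$ runs from 0 to 1. Every $p_\gamma$ sums to 1, so $\sum_rg_v(r)=0$. Appendix B checks that, with $s=s(v)$,
$$|g_v(r)|\lesssim\frac{e^{-r/2s}}{s}\quad(0\le r<w),\qquad|g_v(r)-g_v(r-1)|\lesssim\frac{e^{-r/2s}}{s^2}\quad(1\le r<w).\tag{2}$$

**The noise.** Let $m$ be the largest power of two with $m\le n/\ell$, and put $L=\log2m$. Let $\mathcal D$ be the set of dyadic subintervals of $[0,n]$ with lengths $1,2,\dots,m$. For $z\in\mathbb R^w$ write $\phi(v)=p_{\gamma(v)}\cdot z$, and define
$$T_0z=\big(\phi(k)\big)_{k\in m\mathbb Z\cap[0,n]},\qquad T_1z=\phi' .$$
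We measure $\phi'$ in the Hilbert norm
$$\|g\|_{\mathcal D}^2=\sum_{I\in\mathcal D}\Big(\int_Ig\Big)^2+\int_0^ng^2 .$$
Each value $\phi(v)$ is a sum of one entry of $T_0z$, at most $L-1$ integrals of $\phi'$ over distinct intervals of $\mathcal D$, and one integral of $\phi'$ over an interval of length at most 1. By Cauchy–Schwarz we may take $A=\sqrt{L+1}$. Each $p_\gamma$ has $\ell_1$ norm 1, so we may take $B_0=n/m+1\le3\ell$.

**The weak bound.** For $0\le k<n$, let $\kappa_k(r)$ be the function $v\mapsto g_v(r)$ on $[k,k+1]$, extended by zero. Then $T_1\mathbf 1_r=\sum_k\kappa_k(r)$. A function $g$ supported on $[k,k+1]$ satisfies $\|g\|_{\mathcal D}\le\sqrt{L+1}\,\sup|g|$.

Put $s_k=s(k)$. On $[k,k+1]$ we have $1/2\le s_k\le s(v)\le2s_k$. The jumps of $g_v$ at $r=0$ and $r=w$ are $O(1/s_k)$ by the first bound in (2). Summing (2) over $r$ therefore verifies the hypotheses of Lemma 4.3 with $B=O(\sqrt L)$. Lemma 4.1 now gives
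$$\Delta^*_{\exp}\lesssim aL\Big(\ell+\log\Big(2+\frac1{aL}\Big)\Big).$$

**The rate.** We have $\max\{1,\log(n/\ell)\}\le L\le\log(2n/\ell)$, and hence $\log2n\le3\ell L$. If $\ell<n$, definition (1) gives
$$\log\big(2+1/(aL)\big)\le\ell+\log3\ell\lesssim\ell,$$
which proves the claim.

If $\ell=n$, then $L=1$ and $\sum_r\|T_1\mathbf 1_r\|_{\mathcal D}\lesssim n$. Applying Lemma 4.1 with all of $T$ in the role of $T_0$ gives $\Delta^*_{\exp}\lesssim an$, which is the claim in this case. $\square$

## 5 Lower Bounds

We first remove the dependence of the procedure on its input. We then construct attacks that linear tests can detect under any faithful noise.

Call a random vector $\xi\in\mathbb R^w$ *admissible* if $\mathbb E(h\cdot\xi)^2\le\sigma^2$ for all $h\in\mathcal H$. A *random attack* is obtained by drawing one of finitely many periodic real sequences, each with mean absolute value at most $\epsilon$, and giving it a uniformly random phase. Its window $U\in\mathbb R^w$ has the same law at every time.

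**Lemma 5.1.** *For every random attack,*
$$\Delta^*_{\mathcal H}\ge\inf_{\xi\text{ admissible}}\mathbb E_U\,\mathsf{TV}(\xi,\xi+U),$$
*where the total variation is taken with $U$ fixed.*

*Proof.* Fix a faithful procedure $\mathcal S$, and let $t\ge w$ be a multiple of all the periods. Draw the clean stream uniformly from $[-M,M]^{td}$. Draw a uniform coordinate $c\in\{1,\dots,d\}$ and add the attack to that coordinate.

For $i\ge w$, let $\xi_i=(\tilde W_i-W_i)_c$. This vector is admissible, and its law does not depend on the attack. Now fix the attack, with window $U_i$ at time $i$. We have
$$(\tilde W_i'-W_i)_c=U_i+(\tilde W_i'-W_i')_c .$$
The laws of $(c,W_i')$ and $(c,W_i)$ differ by at most $\|U_i\|_1/2M$ in total variation. The same then holds for $(\tilde W'_i-W'_i)_c$ and $\xi_i$. Applying data processing to $(x,c,\tilde W_i)$ and $(x,c,\tilde W_i')$ gives
$$\mathbb E_{x,c}\,\mathsf{TV}\big(\mathcal S_i(W_i),\mathcal S_i(W_i')\big)\ge\mathsf{TV}(\xi_i,\xi_i+U_i)-\|U_i\|_1/2M .$$
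Average over the attack, bound the first term on the right by the infimum, and average over $i$. Then let $M\to\infty$, followed by $t\to\infty$. $\square$

**Lemma 5.2.**

*(i) Let $\omega$ range over a finite probability space. Suppose the real random variables $Y_\omega$ have average second moment at most $\tau^2$, and the numbers $b_\omega$ are all at least $b>0$. Then $\mathbb E_\omega\mathsf{TV}(Y_\omega,Y_\omega+b_\omega)\gtrsim\min\{1,b/\tau\}$.*

*(ii) Let $N_0,\dots,N_{3m-1}$ have second moments at most $\tau^2$, and let $1\le q_0\le m$. For $m\le k<2m$ put*
$$Y_k=\sum_{q=q_0}^m\frac{N_{k+q}-N_{k-q}}q .$$
*Then $\frac1m\sum_k\mathbb EY_k^2\le192\tau^2$.*

*Proof.* (i) If $\mathbb EY^2=\rho^2$, then $Y\in[-2\rho,2\rho]$ with probability at least $3/4$. This range is covered by at most $4\rho/b+1$ intervals of the form $[z,z+b)$. Each has probability
$$\Pr(Y<z+b)-\Pr(Y+b<z+b)\le\mathsf{TV}(Y,Y+b).$$
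Hence $\mathsf{TV}(Y,Y+b)\ge\frac34\cdot\frac b{4\rho+b}$. The right side is increasing in $b$, and convex and decreasing in $\rho$. Jensen's inequality finishes the proof.

(ii) Extend $N$ by zero. The map from $N$ to $Y$ is the restriction of a convolution whose multiplier has modulus $2|\sum_{q=q_0}^m\sin(q\theta)/q|$. The partial sums of $\sum_{q\ge1}\sin(q\theta)/q$ are classically bounded by 2, so this modulus is at most 8. Plancherel's identity gives $\sum_k Y_k^2\le64\sum_k N_k^2$. $\square$

The constant attack $\epsilon$, tested at age 0, gives $\Delta^*_{\mathcal H}\gtrsim\min\{1,a\}$ for all four families. This proves the next two theorems when $n$ is bounded. We will also use the elementary inequality
$$\min\{2^{-j},z\}\ge\tfrac13\min\{1,z\}\qquad\text{whenever } j\le\log(2+1/z).\tag{3}$$

The *spike attack* adds $\epsilon w$ to every $w$-th item. Its window is $U=\epsilon w\mathbf 1_R$, with $R$ uniform on $\{0,\dots,w-1\}$.

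**Theorem 5.3.** $\Delta^*_{\rm mono}\gtrsim\min\{1,an\ell'\}$.

*Proof.* Assume $n\ge4$, use the spike attack, and let $\xi$ be admissible. For an integer $1\le j\le n/2$, put $m=2^{n-2-j}$. Then $3m\le w$ and $m/w\ge2^{-j-2}$. For $k<3m$, the sums $N_k=\sum_{r<k}\xi_r$ have second moments at most $(3m\sigma)^2$.

When $R\in[m,2m)$, apply the linear test $Y_R$ of Lemma 5.2(ii) with $q_0=1$. Adding $U$ to $\xi$ shifts this test by
$$\epsilon w\sum_{q=1}^m\frac1q\ge\frac{\epsilon wn}4 .$$
By Lemma 5.2, these values of $R$ contribute at least a constant times
$$\frac mw\min\Big\{1,\frac{awn}m\Big\}\gtrsim\min\{2^{-j},an\}$$
to $\mathbb E_U\mathsf{TV}(\xi,\xi+U)$. The ranges $[m,2m)$ are disjoint for different $j$. Summing over $j$ and using (3) gives a total $\gtrsim\ell'\min\{1,an\}$. Lemma 5.1 completes the proof. $\square$

For exponential averages we use bursts nested inside bursts, at randomly placed time scales. Level $j$ of the nesting is exposed on about a $2^{-j}$ fraction of the steps. There it creates a jump of about $2^j\epsilon$ between the short and the long averages. Every level therefore contributes equally, while all levels share one budget.

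**Theorem 5.4.** $\Delta^*_{\exp}\gtrsim\min\{1,a\ell\log(2n/\ell)\}$.

*Proof.* Assume $n\ge19$, and put
$$J=\min\Big\{\lfloor\ell\rfloor,\Big\lfloor\frac{n-1}{18}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{n-1}{3J}\Big\rfloor\ge6 .$$
Then $J\gtrsim\ell$ and $\log m\gtrsim\log(2n/\ell)$.

For $0\le k<n$, let $h_k=p_\gamma$ with $\gamma=\exp(-2^{-k})$. Since $2^k\le w$, for every integer $R\ge1$ we have
$$h_k(0)\le e\,2^{-k},\qquad\sum_{r\ge R}h_k(r)\le e^{-R/2^k}\le\frac{2^k}{2R}.\tag{4}$$

**The attack.** Draw $k_J$ uniformly from $\{m,\dots,2m-1\}$, and set $k_j=k_J+2m(J-j)$ for $1\le j\le J$. All indices $k_j\pm q$ with $q\le m$ lie in $[0,n)$. By digit $k$ of an integer $i$ we mean $\lfloor i/2^k\rfloor\bmod2$. Let $u_0\equiv\epsilon$ and
$$u_j(i)=\begin{cases}2^j\epsilon&\text{if digits }k_1,\dots,k_j\text{ of }i\text{ are all }0,\\0&\text{otherwise.}\end{cases}$$
The attack is $u=u_J$, which has mean $\epsilon$. Its window $U$ is taken at a uniform time $i$ modulo $2^n$.

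**Finer levels average out.** Put $b_j=2^{j-1}\epsilon$. On each aligned block of length $2^{k_j+1}$, the difference $u_j-u_{j-1}$ either vanishes, or equals $b_j$ on the first half and $-b_j$ on the second. Its sum over any interval is therefore at most $b_j2^{k_j}$ in absolute value. Since $h_k$ is non-increasing, summation by parts and (4) give
$$|h_k*(u_j-u_{j-1})|\le e\,b_j2^{k_j-k}.$$
This bound shrinks by the factor $2^{1-2m}$ from one level to the next. Summing over levels,
$$|h_k*(u-u_{j-1})|\le3b_j2^{k_j-k},\qquad|h_k*(u-u_j)|\le6b_j2^{k_j-2m-k}.\tag{5}$$

**Each level creates a jump.** Say that $i$ has *type $j$* if:

- digits $k_1,\dots,k_{j-1}$ are 0;
- digits $k_j$ and $k_j-1$ are 1;
- digit $k_{j-1}-1$ is 1, when $j>1$.

The types are disjoint. The probability of type $j$ is at least $2^{-j-2}$ and does not depend on $k_J$. At a time of type $j$,
$$u_j(i-r)=0\quad(0\le r<2^{k_j-1}),\qquad u_{j-1}(i-r)=b_j\quad(0\le r<2^{k_j+2m-1}).$$
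Also $u_{j-1}\ge0$ and $u_j\le2b_j$ everywhere. So for $1\le q\le m$, (4) and (5) give
$$(h_{k_j-q}*u)(i)\le2b_j2^{-q}+6b_j2^{q-2m}\le8b_j2^{-q},$$
$$(h_{k_j+q}*u)(i)\ge b_j(1-2^{q-2m})-3b_j2^{-q}\ge b_j(1-4\cdot2^{-q}).$$
For $q\ge6$, the second quantity exceeds the first by at least $b_j/2$. Hence the filter
$$\Lambda_j=\sum_{q=6}^m\frac{h_{k_j+q}-h_{k_j-q}}q$$
satisfies $\Lambda_j\cdot U\gtrsim b_j\log m$ at every time of type $j$.

**No admissible noise hides the jumps.** Let $\xi$ be admissible. Conditional on type $j$, the index $k_J$ is still uniform. Apply Lemma 5.2(ii) to $N_k=h_{k+2m(J-j)}\cdot\xi$ with $q_0=6$. It shows that $\Lambda_j\cdot\xi$ has average second moment at most $192\sigma^2$. Lemma 5.2(i) then yields
$$\mathbb E_U\mathsf{TV}(\xi,\xi+U)\gtrsim\sum_{j=1}^J2^{-j}\min\{1,2^ja\log m\}=\sum_{j=1}^J\min\{2^{-j},a\log m\}.$$
Since $J\le\ell\le\log(2+1/(a\log m))$, inequality (3) bounds this sum below by $\frac J3\min\{1,a\log m\}$. Lemma 5.1 completes the proof. $\square$

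The remaining two rows of the table follow from the same lemmas.

**Proposition 5.5.** *$\Delta^*_{\rm item}\asymp\min\{1,aw\}$ and $\Delta^*_{\rm osc}\asymp\min\{1,a\sqrt w\}$.*

*Proof.* The first upper bound is that of KSF. For the second, apply Lemma 4.1 with $T_0z=(z_r/\sqrt{r+1})_r$ and $T_1=0$. We may take $B_0=2\sqrt w$. Monotonicity gives $(r+1)p_\gamma(r)\le1$, so $\sum_r(r+1)p_\gamma(r)^2\le1$ and we may take $A=1$.

For the lower bounds, use the spike attack and the test $\xi_R$. For $\mathcal H_{\rm item}$, its second moment is at most $\sigma^2$. For $\mathcal H_{\rm osc}$, the sine and cosine filters with $\gamma=1$ show that each discrete Fourier coefficient of $\xi$, normalized by $1/w$, has second moment at most $2\sigma^2$. Parseval's identity gives $\frac1w\sum_r\mathbb E\xi_r^2\le2w\sigma^2$. In both cases, apply Lemmas 5.1 and 5.2(i) with $b=\epsilon w$. $\square$

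## 6 Attacking Each Window

In the second threat model of KSF, an item $x_i$ may receive a different perturbation $x_i^k$ in each window that contains it. The constraint is
$$\frac1{wt}\sum_{i=1}^t\sum_{k=1}^w\|x_i-x_i^k\|_2\le\epsilon .$$
Section 4 relies on perturbations growing older as the window slides. A re-attacking adversary can keep its whole budget on the newest item, and the improvement disappears.

**Theorem 6.1.** *Under re-attacks, the optimal certificate is $\asymp\min\{1,aw\}$ for each of the four families.*

*Proof.* Theorem 5.2 of KSF gives the upper bound $w\operatorname{erf}(\epsilon/2\sqrt2\sigma)\le aw$. For the lower bound, add $\epsilon w$ to one coordinate of the newest item in every window and leave the other items clean. This meets the budget. The proof of Lemma 5.1 treats each window separately, so it applies with $U=\epsilon w\mathbf 1_0$. Each family contains $\mathbf 1_0$, so $\mathbb E\xi_0^2\le\sigma^2$, and Lemma 5.2(i) gives the claim. $\square$

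## 7 Conclusion

The price of a long window depends on what smoothing must preserve. It is $w$ for individual items, $\sqrt w$ for oscillating averages, $\log w$ for non-increasing averages, and $\log\log w$ for exponential averages. Gaussian noise attains each rate, and no procedure improves on it by more than a constant factor.

These results concern certificates that hold for all streams and all performance functions. The lower bounds use streams of large amplitude, so bounded inputs or a particular model may admit better guarantees. We have not optimized constants or measured the clean accuracy of trained models under the new noise.

## References

- Benedek, A., Calderón, A. P., Panzone, R. Convolution operators on Banach space valued functions. *PNAS*, 1962.
- Bhaskara, A., Dadush, D., Krishnaswamy, R., Talwar, K. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
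- Blum, A., Dick, T., Manoj, N., Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.
- Bolot, J., Fawaz, N., Muthukrishnan, S., Nikolov, A., Taft, N. Private decayed predicate sums on streams. *ICDT*, 2013. See also arXiv:1108.6123.
- Chan, T.-H. H., Shi, E., Song, D. Private and continual release of statistics. *ACM TISSEC*, 2011.
- Cohen, J., Rosenfeld, E., Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dwork, C., Naor, M., Pitassi, T., Rothblum, G. Differential privacy under continual observation. *STOC*, 2010.
- Hardy, G. H., Littlewood, J. E. A maximal theorem with function-theoretic applications. *Acta Math.*, 1930.
- Henzinger, M., Upadhyay, J., Upadhyay, S. A unifying framework for differentially private sums under continual observation. *SODA*, 2024.
- Jones, R., Kaufman, R., Rosenblatt, J., Wierdl, M. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems*, 1998.
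- Kumar, A., Levine, A., Feizi, S. Policy smoothing for provably robust reinforcement learning. *ICLR*, 2022.
- Kumar, A., Sadasivan, V. S., Feizi, S. Provable robustness for streaming models with a sliding window. arXiv:2303.16308, 2023.
- Kwapień, S., Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- Li, C., Hay, M., Rastogi, V., Miklau, G., McGregor, A. Optimizing linear counting queries under differential privacy. *PODS*, 2010.
- Liu, S., Alpcan, T., Leckie, C., Erfani, S. Fortifying time series: DTW-certified robust anomaly detection. arXiv:2605.07690, 2026.
- Wu, F., et al. CROP: Certifying robust policies for reinforcement learning through functional smoothing. *ICLR*, 2022.

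## Appendix A. Proof of Lemma 4.3

Put $\kappa=\sum_k\kappa_k$, so that the operator is $(\kappa*\delta)(i)=\sum_r\kappa(r)\otimes\delta_{i-r}$.

**The $\ell_2$ bound.** Let $|\theta|\le\pi$. The first two hypotheses give $\|\hat\kappa_k(\theta)\|\le Bs_k|\theta|$. The third gives $\|\hat\kappa_k(\theta)\|\lesssim B/(s_k|\theta|)$. Because the $s_k$ grow geometrically, the smaller of these bounds sums over $k$ to $O(B)$. Plancherel's identity, applied to each of the $d$ coordinates, gives $\|\kappa*\delta\|_2\lesssim B\|\delta\|_2$.

**Regularity.** For integers $R\ge1$ and $|j|\le R$, the last two hypotheses give
$$\sum_{|r|\ge2R}\|\kappa(r-j)-\kappa(r)\|\le B\sum_k\min\Big\{\frac R{s_k},\frac{2s_k}R\Big\}\lesssim B.\tag{6}$$

**Decomposition.** Put $y=\lambda/B$. Consider the maximal dyadic intervals $I\subset\mathbb Z$, singletons allowed, on which the average of $\|\delta_i\|$ exceeds $y$. They are disjoint, and their total length is at most $\|\delta\|_1/y$. By maximality, each of these averages is at most $2y$.

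Let $\bar\delta$ equal the mean of $\delta$ on each $I$, and equal $\delta$ elsewhere. Then $\|\bar\delta\|_\infty\le2y$ and $\|\bar\delta\|_1\le\|\delta\|_1$. By the $\ell_2$ bound,
$$\#\{i:\|(\kappa*\bar\delta)(i)\|>\lambda/2\}\lesssim\frac{B^2y\|\delta\|_1}{\lambda^2}=\frac{B\|\delta\|_1}\lambda .$$

Write $\delta-\bar\delta=\sum_I\eta_I$, where $\eta_I$ is supported on $I$ and sums to zero. We have $\sum_I\|\eta_I\|_1\le2\|\delta\|_1$. Let $c_I$ be the left endpoint of $I$. Discard all times $i$ with $|i-c_I|<2|I|$ for some $I$; there are at most $4B\|\delta\|_1/\lambda$ of them. Since
$$(\kappa*\eta_I)(i)=\sum_{j\in I}\big(\kappa(i-j)-\kappa(i-c_I)\big)\otimes\eta_I(j),$$
inequality (6) shows that $\|(\kappa*(\delta-\bar\delta))(i)\|$ sums to $O(B\|\delta\|_1)$ over the remaining times. By Markov's inequality, it exceeds $\lambda/2$ at $O(B\|\delta\|_1/\lambda)$ of them. Adding the three counts proves the lemma. $\square$

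## Appendix B. Proof of the Estimates (2)

Write $s=s(v)$, $\gamma=\gamma(v)$ and $G=\sum_{r<w}\gamma^r$. From $1/s=1-\gamma+1/w$ we obtain
$$s\ge\tfrac12,\qquad 1-\gamma\le\tfrac1s,\qquad\gamma^r\le e^{1-r/s}\quad(0\le r\le w).$$
Moreover $G\ge s$, because
$$G/s=G(1-\gamma)+G/w\ge(1-\gamma^w)+\gamma^w=1 .$$
The derivative of $G$ in $\gamma$ satisfies $G'=\sum_{r<w}r\gamma^{r-1}\lesssim s^2$, so $G'/G\lesssim s$. Here and below, a term whose integer coefficient is zero is read as zero.

Since $d\gamma/dv=(\ln\beta)/s$,
$$g_v(r)=\frac{\ln\beta}{sG}\Big(r\gamma^{r-1}-\frac{G'}G\gamma^r\Big).$$
Hence $|g_v(r)|\lesssim s^{-1}(1+r/s)e^{-r/s}$. For $1\le r<w$,
$$g_v(r)-g_v(r-1)=\frac{\ln\beta}{sG}\Big(\gamma^{r-1}-(1-\gamma)(r-1)\gamma^{r-2}+(1-\gamma)\frac{G'}G\gamma^{r-1}\Big),$$
whose absolute value is $\lesssim s^{-2}(1+r/s)e^{-r/s}$. Both estimates in (2) now follow from $(1+x)e^{-x}\le2e^{-x/2}$ for $x\ge0$. $\square$
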